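# When Spiking Error Is White: An Exact High-Resolution Criterion for Stable Linear and Contractive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of a spiking linear dynamical system (LDS), like that of a fixed-point digital filter, is predicted by treating rounding errors as independent uniform noise. Inside a feedback loop, however, each error depends on all earlier ones. Here, we determine when the assumption is correct. We consider any stable linear network with integer parameters and no overflow, started in any state and driven by a nonresonant signal, such as sinusoids of almost any frequencies. We average over an infinite run and then let the resolution grow. In this limit, the errors are white if and only if the maximal minors of the network's polynomial system matrix have no common factor in $\mathbb Z[z]$. Whether or not this condition holds, each error vector, given the past, is uniform on a coset of an explicit subgroup. We also treat smooth contractive nonlinear systems with real weights and any stable rational noise-shaping filter without unstable zeros. Their errors are white in the same limit exactly when the errors of rounding the ideal trajectory are. As an application, we obtain the limiting residual covariance of the spiking LDS of Clark et al., assuming controllability, complete spike cancellation, and the coprimality condition.

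## 1 Introduction

Clark, Livezey, Chang and Bouchard [1] mapped LDSs onto integrate-and-fire neurons and derived the covariance of the resulting error. Their tradeoff between time, space, energy, and accuracy rests on a hypothesis: the remainders left by the neurons are independent and uniform. This is the white-noise model of quantization [2], which also underlies the analysis and design of fixed-point filters [3, 4]. In a recurrent network it is not merely an assumption on the input, because the numbers being rounded were produced by earlier roundings. With the sinusoidal inputs used in [1], nothing in a run is random.

Rigorous support for the model comes from three settings. For a quantizer without feedback, it follows from conditions on the input distribution [5, 6, 7]. For sigma-delta modulators with integer loop coefficients, the feedback can be removed by working modulo one [8, 9]. That method is lost once an integrator leaks, a case studied by dynamical methods in [10]. For non-integer feedback, the closest work is that of Vladimirov [11], which extends results of Voevodin. For almost every real matrix, he proved that the errors in any fixed number of steps are independent and uniform when the *initial state* is averaged over the lattice (see also [12, 13]). To our knowledge, no earlier theorem describes the situation of a running device: non-integer feedback, one initial state, a deterministic input, and unbounded time.

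We address this situation in the high-resolution limit. For stable integer networks without overflow and with nonresonant inputs, we find the conditional law of the error and a finite algebraic test for whiteness (Theorem 1). This decides the hypothesis of [1] for controllable systems with complete cancellation (Theorem 2). For smooth contractive systems whose noise-shaping filter has no unstable zeros, we show that feedback neither creates nor destroys whiteness (Theorem 3). This includes leaky and higher-order sigma-delta modulators that do not overload, driven by a generic pure tone without dither.

## 2 Methods

Time is divided into frames, indexed by $t$. Consider a neuron that subtracts its threshold $\beta$ upon firing and emits all of its spikes within the frame. Its spike count $y_t$ and end-of-frame potential $v_t$ satisfy
$$
\beta y_t+v_t-v_{t-1}=\text{charge received in frame }t,\qquad 0\le v_t<\beta. \tag{1}
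$$
Let $z$ denote the delay, $(zy)_t=y_{t-1}$, and write $P_j$ for the coefficient of $z^j$ in $P(z)$. A rational matrix is *stable* if it has no pole in $|z|\le1$. Its coefficients then decay exponentially, so it acts on bounded two-sided sequences.

An *integer network* with $d$ rounding sites and $n$ integer inputs is a recursion
$$
D(z)y+M(z)v=N(z)u,\qquad y_t\in\mathbb Z^d,\quad v_t\in\mathcal V\qquad(t\ge1). \tag{2}
$$
Here $D,M\in\mathbb Z[z]^{d\times d}$, $N\in\mathbb Z[z]^{d\times n}$, and $M(0)=I$. We assume stability, meaning $\det D(z)\ne0$ for $|z|\le1$. The set $\mathcal V\subset\mathbb Z^d$ contains one representative of each class of $\mathbb Z^d/D(0)\mathbb Z^d$, and we identify it with this group. Thus Eq. 2 is a division with remainder, and it determines $y_t$ and $v_t$ from the past. Counts are signed and have no upper limit, so there is no overflow.

Neurons obeying Eq. 1, wired without a cycle inside a frame, give $M=(1-z)I$ and a triangular $D(0)$ with the thresholds on its diagonal. Taking $M=I$ gives any fixed-point filter structure that rounds down, or rounds to nearest with ties broken upward. The ideal trajectory is $Y=D^{-1}Nu$. Up to a decaying transient, the residual is $y-Y=-D^{-1}Mv$, so its statistics are determined by those of $v$.

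The input at resolution $L$ is $u_t=[Ls_t]$, where $s$ is a fixed bounded two-sided signal in $\mathbb R^n$ and $[\cdot]$ rounds to the nearest integer. In [1], $L$ is proportional to the energy per frame. Let $\sigma$ be the left shift. We assume throughout that $s$ *has a law* $\mu$, meaning that the empirical measures of $\sigma s,\dots,\sigma^Ts$ converge weakly to $\mu$.

The signal is *nonresonant* if $(hs)_0$ has a density under $\mu$ for every nonzero stable $h\in\mathbb Q(z)^{1\times n}$. The main example is
$$
s_{t,k}=b_k+a_k\sin(\omega_kt+\phi_k),\qquad a_k\neq0,\qquad e^{i\omega_1},\dots,e^{i\omega_n}\text{ algebraically independent}. \tag{3}
$$
This allows almost every frequency vector and all phases. Typical sample paths of filtered bounded noise also qualify (Appendix A.i).

For each $L$, start the network in any state, which may depend on $L$ and on the entire signal. A *long-run law* is a weak limit point, as $T\to\infty$, of the empirical measures of $\sigma^t(s,v)$, $1\le t\le T$. A *limit law* is a weak limit of long-run laws along a sequence $L\to\infty$. By compactness, limit laws exist. They are stationary and have $s$-marginal $\mu$.

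We call $v$ *white* if the only limit law is the law $\nu_*$ under which the $v_t$ are i.i.d., uniform, and independent of $s$. Equivalently, for every continuous function $\varphi$,
$$
\lim_{L\to\infty}\ \sup_{\text{initial states}}\ \limsup_{T\to\infty}\left|\frac1T\sum_{t=1}^T\varphi\big(\sigma^t(s,v)\big)-\int\varphi\,d\nu_*\right|=0. \tag{4}
$$

## 3 Results

### 3.1 The error law of an integer network

Let $c(z)$ be the greatest common divisor, in $\mathbb Z[z]$, of the $d\times d$ minors of $[\,D\ \ N\,]$. This factor can be extracted on the left. That is, there are integer polynomial matrices with
$$
[\,D\ \ N\,]=F\,[\,D'\ \ N'\,],\qquad \det F=\pm c \tag{5}
$$
(Appendix A.ii constructs them). Let $K=F(0)\mathbb Z^d/D(0)\mathbb Z^d$, a subgroup of index $|c(0)|$ in $\mathcal V$.

**Theorem 1.** *Drive a stable integer network with a nonresonant signal. Under every limit law, the conditional distribution of $v_t$, given the entire signal and all earlier values of $v$, is uniform on a coset of $K$. The entropy rate of $v$ is*
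$$
\log|\det D(0)|-\log|c(0)|. \tag{6}
$$
*In particular, $v$ is white if and only if $c=\pm1$.*

Whiteness is therefore a property of the network alone. It holds for all nonresonant signals or for none, and it does not depend on $M$. When it fails, $v$ is still generated in the limit by a finite Markov chain whose transition rule does not involve the signal (Appendix A.v).

The proof has two parts. First, Fourier analysis shows that the fractional part of the *ideal* trajectory receives a fresh uniform innovation in each frame. Second, the actual network must be shown to have no advance knowledge of this innovation. This is a real concern, since a rounded system need not forget its initial state and the past of a sinusoid determines its future. However, the actual state differs from the ideal one by only finitely many bits. An entropy identity shows that, in a stationary regime, these bits carry no information about future innovations.

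### 3.2 Testing for whiteness & fixed-point filters

An irreducible element of $\mathbb Z[z]$ is either a prime or a nonconstant primitive polynomial. Hence $c=\pm1$ if and only if both of the following hold:

1. $[\,D(z)\ \ N(z)\,]$ has rank $d$ at every complex $z$.
2. Its reduction modulo $p$ has rank $d$ over $\mathbb F_p(z)$ for every prime $p$ dividing $\det D(0)$.

The first condition is Hautus's controllability test [14]. The second is its arithmetic counterpart.

For example, a direct-form filter with one input and one rounding is white exactly when its integer numerator and denominator are coprime in $\mathbb Z[z]$. Next, take a stable LDS $x_t=Ax_{t-1}+Bu_t$ with one rounding per coordinate and a common threshold $\beta$, so that $\beta A$ and $\beta B$ are integer matrices. It is white exactly when $(A,B)$ has no uncontrollable nonzero eigenvalue and $[\,\beta A\ \ \beta B\,]$ has full row rank modulo each prime dividing $\beta$.

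### 3.3 Spiking linear dynamical systems

We now turn to the circuit of [1]. Let $A\in\mathbb Q^{m\times m}$ and $B\in\mathbb Q^{m\times n}$. Write the entries of $[\,A\ \ B\,]$ in lowest terms as $\alpha_{ij}/\beta_{ij}$, with $\beta_{ij}\ge1$, and let $\zeta_t=(x_{t-1},u_t)$. Each entry is served by two neurons with weight $|\alpha_{ij}|$ and threshold $\beta_{ij}$, one for each sign of $\zeta_{t,j}$.

We assume *complete cancellation*, meaning that these neurons receive exactly $\max(\zeta_{t,j},0)$ and $\max(-\zeta_{t,j},0)$ spikes. Their potentials $v^\pm_{ij}$ and net signed output $y_{ij}$ then satisfy
$$
\beta_{ij}y_{ij}+\operatorname{sgn}(\alpha_{ij})(1-z)(v^+_{ij}-v^-_{ij})=\alpha_{ij}\zeta_j,\qquad x_i=\sum_jy_{ij}. \tag{7}
$$
This defines $D$, $N$, and $c$, with $d=m(m+n)$.

Let $X=(I-zA)^{-1}Bs$ and $Z_t=(X_{t-1},s_t)$. The *active* neuron of entry $(i,j)$ is the one selected by the sign of $Z_{t,j}$. Under $\mu$, let $\Delta_j$ be the first $t\ge1$ at which $Z_{t,j}$ has the same sign as $Z_{0,j}$.

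**Theorem 2.** *Suppose that $A$ has spectral radius less than one, $(A,B)$ is controllable, the signal is nonresonant, cancellation is complete, and there is no overflow.*

*(a) Under any limit law, the potentials of the active neurons are independent and uniform over all entries and frames, conditionally on the signal, if and only if $c=\pm1$.*

*(b) For $c=\pm1$ it is necessary that the thresholds within each column be pairwise coprime. It is sufficient that all thresholds be pairwise coprime and that the numerators in some column of $B$ be coprime to all denominators of $A$.*

*(c) If $c=\pm1$, the residual $r=x-(I-zA)^{-1}Bu$ has, in the sense of Eq. 4, mean zero and covariance*
$$
2\sum_{j=1}^{m+n}\operatorname{sym}\left(\big(I-\mathbf E[A^{\Delta_j}]\big)\sum_{k\ge0}A^kQ_j(A^k)^{\mathsf T}\right),\qquad Q_j=\operatorname{diag}_i\left(\frac{1-\beta_{ij}^{-2}}{12}\right), \tag{8}
$$
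*where $\operatorname{sym}(P)=(P+P^{\mathsf T})/2$.*

When sign changes are rare and thresholds are large, Eq. 8 approaches $\frac{m+n}{6}\operatorname{sym}\big((I-A)\sum_kA^k(A^k)^{\mathsf T}\big)$. This is the formula of [1] with $m+n$ in place of $2m+n$. The difference arises because they count both channels of each state coordinate as active.

The sufficient condition in (b) can be met arbitrarily close to any stable controllable pair. One first approximates $B$ by nonzero fractions with distinct prime denominators, and then approximates $A$ using distinct, much larger primes. By contrast, power-of-two thresholds violate independence as soon as a column has two non-integer entries. With thresholds at most 255, independence is impossible once a column has more than 54 non-integer entries, since only 54 primes are available.

### 3.4 Nonlinear dynamics, leak & noise shaping

Let $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^d$ be $C^1$, with $\sup\|\partial_xf\|<1$ in some induced operator norm. Let $X$ be the unique bounded solution of $X_t=f(X_{t-1},s_t)$. Its spiking version at resolution $L$ is
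$$
y_t+(Mv)_t=L\,f(y_{t-1}/L,\,s_t),\qquad y_t\in\mathbb Z^d,\quad v_t\in[0,1)^d. \tag{9}
$$
Now $M$ may be any stable *real* rational matrix with $M(0)=I$. Plain rounding is $M=I$, integrate-and-fire neurons give $M=(1-z)I$, and a leak applied once per frame gives $M=(1-\lambda z)I$. The initial data $y_0$ and $(v_t)_{t\le0}$ are arbitrary.

**Theorem 3.** *Let $f$ and $M$ be as above, let $s$ be a bounded signal with a law, and suppose that $\det M(z)\ne0$ for $|z|<1$. Then $v$ is white if and only if the fractional parts of $LX_t$ are white. Both hold if $(kX)_0$ has a density under $\mu$ for every nonzero $k\in\mathbb Z[z]^{1\times d}$.*

The second condition in this equivalence involves no rounded dynamics. It is the classical question about a quantizer without feedback. Zeros of $\det M$ on the unit circle are allowed, with any multiplicity.

**Corollary 4.** *Under the hypotheses of Theorem 3, $v$ is white in each of the following cases.*

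*(a) $f(x,s)=s$ and $s$ is nonresonant. This is a non-overloading sigma-delta modulator with noise transfer function $M$.*

*(b) The signal is given by Eq. 3 and $f(x,s)=\Lambda f_0(\Lambda^{-1}x,s)$. Here $f_0$ is a real-analytic contraction whose ideal trajectory has no constant coordinate, and $\Lambda$ is almost any positive diagonal matrix.*

In (b), $\Lambda$ only sets the value of one spike in each coordinate. The result thus applies to contractive sigmoidal rate networks with almost any firing thresholds.

The condition on $\det M$ cannot be dropped. If $f(x,s)=s$ and $M=1-3z$, then $v_t=3v_{t-1}+Ls_t \bmod 1$. Each step maps $[0,\frac13]$ onto the whole circle. By compactness, for every input there is an initial state that keeps $v_t$ in $[0,\frac13]$ forever.

## 4 Discussion

Several ingredients have precedents. The entropy identity in Appendix A.iv is a finite-state form of the principle that invariant measures of random dynamical systems without expansion cannot anticipate the driving noise [15, 16]. The covering argument in Appendix C.ii is modeled on proofs that finite automata preserve normality [17]. Eq. 5 is a primitive factorization in the sense of [18], and Eq. 6 has the form of the entropy of a solenoid automorphism [19]. Information preservation in finite-precision filters was studied in [20], and correlation between multipliers that share an input in [21]. Theorem 1 shows that, for nonresonant inputs, every obstruction to whiteness in an integer network is recorded by the single polynomial $c$.

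Our results are asymptotic, and we give no rate of convergence in $L$ or $T$. They do not cover overflow, marginally stable systems, or chaotic ones. Complete cancellation is an idealization, since the circuit of [1] cancels an amount that depends on spike timing. Finally, a failure of independence need not change the covariance by much. When $c\ne\pm1$, the size of the change is a question about the Markov chain of Appendix A.v.

---

# Appendix for "When Spiking Error Is White"

We write $\chi(x)=e^{2\pi ix}$ and $\mathbb T=\mathbb R/\mathbb Z$. Sequence spaces carry the product topology.

## A Statistics of the error in integer networks

### A.i Nonresonant signals

In Eq. 3, algebraic independence makes $\omega_1,\dots,\omega_n,2\pi$ rationally independent. By Weyl's theorem, $s$ has a law, obtained by replacing the phases $\phi_k$ with independent uniform phases $\theta_k$. Then
$$
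(hs)_0=\text{const}+\sum_ka_k\operatorname{Im}\big(h^{(k)}(e^{-i\omega_k})e^{i\theta_k}\big),
$$
where $h^{(k)}$ is the $k$th entry of $h$. If $h^{(k)}\ne0$, then $h^{(k)}(e^{-i\omega_k})\ne0$ by transcendence. The corresponding independent summand has a density, so the sum does too. Algebraic independence holds for almost every $\omega$, because a nonzero trigonometric polynomial vanishes only on a null set.

Similarly, let $s=R\eta$, where the $\eta_t$ are bounded and i.i.d. with a density, and $R$ is a stable real rational matrix with $\det R\not\equiv0$. Since $hR\ne0$, the variable $(hs)_0$ again has an independent summand with a density. By the ergodic theorem, almost every sample path is nonresonant.

### A.ii Extracting the common factor

**Lemma A.1.** *There is a factorization as in Eq. 5 in which $P'=[\,D'\ \ N'\,]$ has the following property. If $g\in\mathbb Q(z)^{1\times d}$ and $gP'$ has entries in $\mathbb Z[z]$, then so does $g$.*

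*Proof.* The matrix $P=[\,D\ \ N\,]$ has rank $d$ over $\mathbb Q(z)$. Its Smith form over $\mathbb Q[z]$ gives $P=F^{(1)}P^{(1)}$, where $F^{(1)}$ is square and $P^{(1)}$ has a right inverse over $\mathbb Q[z]$. After scaling, $P^{(1)}$ has integer coefficients. Its maximal minors are coprime in $\mathbb Q[z]$, so their gcd in $\mathbb Z[z]$ is a positive integer.

Suppose a prime $p$ divides this integer. Then $P^{(1)}$ has rank less than $d$ modulo $p$. The Euclidean algorithm in $\mathbb F_p[z]$ produces a zero row by swapping rows and adding polynomial multiples of one row to another. Lift these operations to $\mathbb Z[z]$ and divide that row by $p$. This preserves integrality and right invertibility over $\mathbb Q[z]$, and it divides the gcd by $p$. Repeating, we reach $P=FP'$, where the minors of $P'$ have gcd one.

Now let $gP'$ be integral. The right inverse shows that $g$ has entries in $\mathbb Q[z]$. Let $a$ be the least positive integer with $ag$ integral. If a prime $p$ divided $a$, then $ag$ would be a nonzero left null vector of $P'$ modulo $p$, which is impossible. Hence $a=1$.

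Applying this to the rows of $F$ shows that $F$ is integral. Each maximal minor of $P$ is $\det F$ times the corresponding minor of $P'$, so $\det F=\pm c$. ∎

### A.iii Filtering a rounded signal

**Lemma A.2.** *Let $s$ be nonresonant, and let $h\in\mathbb Q(z)^{1\times n}$ be stable and not in $\mathbb Z[z]^{1\times n}$. For every bounded measurable $\varphi$,*
$$
\int\varphi(s)\,\chi\big((h[Ls])_0\big)\,d\mu\to0\qquad(L\to\infty).
$$

*Proof.* For every nonzero stable $h'\in\mathbb Q(z)^{1\times n}$, the image of $\varphi\,d\mu$ under $s\mapsto(h's)_0$ is absolutely continuous. The Riemann–Lebesgue lemma gives
$$
\int\varphi(s)\,\chi\big(L(h's)_0\big)\,d\mu\to0. \tag{A.1}
$$
Taking $\varphi=1$ and $h'$ an integer polynomial shows that $(Ls_0,\dots,Ls_{-J})\bmod 1$ converges in law to the uniform distribution, for every $J$.

Put $\eta(\theta)=\theta-[\theta]$, a bounded periodic function. Then
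$$
(h[Ls])_0=L(hs)_0-\sum_{j\ge0}h_j\,\eta(Ls_{-j}).
$$
Fix $\delta>0$, and choose $J$ so that the terms with $j>J$ contribute at most $\delta$. The function $\Psi(\theta_0,\dots,\theta_J)=\chi\big(-\sum_{j\le J}h_j\eta(\theta_j)\big)$ on the torus is bounded and continuous almost everywhere. Choose a trigonometric polynomial $\Psi'$ with $\|\Psi-\Psi'\|_{L^1}<\delta$. By the convergence in law, replacing $\Psi$ with $\Psi'$ changes the integral by at most $\delta\|\varphi\|_\infty+o(1)$.

Each monomial of $\Psi'$ contributes an integral of the form A.1, with $h'=h+k$ for some $k\in\mathbb Z[z]^{1\times n}$. By hypothesis $h'\ne0$, so each contribution tends to zero. Let $\delta\to0$. ∎

### A.iv The coset law

We prove a slightly more general statement, which also covers Eq. 7. Allow $v_t$ to range over any finite subset of $\mathbb Z^{d'}$, and let $M\in\mathbb Z[z]^{d\times d'}$ be arbitrary.

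**Proposition A.3.** *Let $\det D\neq0$ on $|z|\le1$, let $s$ be nonresonant, and let $\nu$ be a limit law of trajectories satisfying $Dy+Mv=Nu$ with $y_t\in\mathbb Z^d$. Assume:*

> *(U) Under $\nu$, $v_0$ is almost surely a function of $s$, $v_{-1}$, and the class of $M(0)v_0$ modulo $D(0)\mathbb Z^d$.*

*Then, given $s$ and $v_{<0}$, that class is uniform on a coset of $K$. The coset depends only on $v_{<0}$.*

*Proof.* Define $e=D^{-1}Mv$ and $\xi=e\bmod\mathbb Z^d$. Both are continuous causal functions of $v$, and $e$ is bounded. Put $G=D^{-1}N=D'^{-1}N'$.

*Step 1: the law of $\xi$.* Along an actual trajectory, $D(Gu-y-e)=0$ for $t\ge1$, so $(Gu-y-e)_t\to0$. Since $y$ is integral, $\xi_t-(Gu)_t\to0$ in $\mathbb T^d$.

Take $k\in\mathbb Z[z]^{1\times d}$ and a continuous $\varphi$. Every long-run law $\nu_L$ at resolution $L$ then satisfies
$$
\int\varphi(s)\chi\big((k\xi)_0\big)\,d\nu_L=\int\varphi(s)\chi\big((kG[Ls])_0\big)\,d\mu .
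$$
Here we used that the integrand on the right is bounded and $\mu$-almost everywhere continuous, because every coordinate of $s$ has a density.

Let $g=kD'^{-1}$, so that $g[\,D'\ \ N'\,]=[\,k\ \ kG\,]$. By Lemma A.1, $kG$ has entries in $\mathbb Z[z]$ exactly when $g$ does. In that case the character on the right equals one. Otherwise Lemma A.2 applies. Hence, under $\nu$,
$$
\mathbf E\big[\varphi(s)\chi((k\xi)_0)\big]=\begin{cases}\mathbf E[\varphi(s)]&k\in\mathbb Z[z]^{1\times d}D',\\0&\text{otherwise}.\end{cases} \tag{A.2}
$$
These numbers determine the law of $(s,\xi_{\le0})$.

Let $K'=D'(0)^{-1}\mathbb Z^d/\mathbb Z^d\subset\mathbb T^d$. Taking the rows of $D'$ for $k$ shows that $(D'\xi)_0=0$ almost surely. Thus $\xi_{<0}$ confines $\xi_0$ to one coset of $K'$.

Adding $\kappa\in K'$ to $\xi_0$ multiplies the left side of Eq. A.2 by $\chi(k(0)\kappa)$. This factor equals one when $k\in\mathbb Z[z]^{1\times d}D'$, so the law of $(s,\xi_{\le0})$ is unchanged. Let $\mathcal F_t$ be the sigma-algebra generated by the entire signal and $\xi_{\le t}$. We have shown that, given $\mathcal F_{-1}$, the variable $\xi_0$ is uniform on its coset of $K'$.

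*Step 2: the remaining state is finite.* Fix $\ell\ge\max(1,\deg D,\deg M)$ and put
$$
q_t=\big(\lfloor e_{t-j}\rfloor,\ v_{t-j}\big)_{0\le j<\ell}.
$$
This variable takes finitely many values. With braces denoting fractional parts, the identity $De=Mv$ reads
$$
M(0)v_0-D(0)\lfloor e_0\rfloor=D(0)\{e_0\}+\sum_{j=1}^{\ell}\big(D_je_{-j}-M_jv_{-j}\big).
$$
The right side is a function of $q_{-1}$ and $\xi_{\le0}$. It determines the class of $M(0)v_0$, hence $v_0$ by (U), and hence $\lfloor e_0\rfloor$. By stationarity, $q_t$ is almost surely a function of $q_{t-1}$ and $\mathcal F_t$, for every $t$.

*Step 3: a finite state cannot anticipate.* Write $H$ for conditional Shannon entropy. For $J\ge1$,
$$
H(q_{-J}\mid\mathcal F_{-J})=H(q_0\mid\mathcal F_0)\le H(q_{-J}\mid\mathcal F_0)\le H(q_{-J}\mid\mathcal F_{-1})\le H(q_{-J}\mid\mathcal F_{-J}).
$$
The equality is stationarity. The first inequality follows from Step 2, and the others hold because conditioning reduces entropy. All terms are finite, so all are equal. Therefore $q_{-J}$ and $\xi_0$ are conditionally independent given $\mathcal F_{-1}$.

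By Step 2, the sigma-algebra generated by $q_{-J}$ and $\mathcal F_{-1}$ determines $q_{-J},\dots,q_{-1}$. As $J\to\infty$, it increases, up to null sets, to the sigma-algebra of $(s,v_{<0})$. By martingale convergence, $\xi_0$ is still uniform on its coset of $K'$ given $(s,v_{<0})$.

*Step 4: return to $v$.* We have $D(0)e_0=M(0)v_0+b$, where $b$ is a function of $v_{<0}$. Multiplication by $D(0)$ is an isomorphism from $\mathbb T^d$ to $\mathbb R^d/D(0)\mathbb Z^d$. It sends $\xi_0$ to the class of $M(0)v_0+b$. Since $D(0)=F(0)D'(0)$, it sends $K'$ onto $K$. Finally, $\xi_{<0}$ is a function of $v_{<0}$, so the coset depends only on $v_{<0}$. ∎

### A.v Proof of Theorem 1

In an integer network, $M(0)=I$ and $\mathcal V$ is a set of representatives, so (U) holds. Proposition A.3 gives the conditional law. It also gives $H(v_0\mid v_{<0})=\log|K|$, which is Eq. 6.

If $c=\pm1$, then $K=\mathcal V$ and $v$ is white. Otherwise $|c(0)|>1$, so the entropy rate is too small for $v$ to be white. This inequality is clear when $c$ is constant. A nonconstant $c$ divides $\det D$, so its roots lie outside the closed unit disc. Then $|c(0)|$, the product of their moduli and a positive integer, exceeds one. ∎

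For the Markov description, put $w=D'e$. This sequence is bounded, it is integral because $D'\xi=0$, and it satisfies $Fw=Mv$. Thus
$$
v_t-F(0)w_t=\sum_{j\ge1}\big(F_jw_{t-j}-M_jv_{t-j}\big).
$$
A fixed number of past values of $(v,w)$ therefore determines the coset from which $v_t$ is drawn, and $v_t$ then determines $w_t$. These windows of $(v,w)$ form a finite Markov chain.

## B Spiking linear dynamical systems

### B.i Independence of the active potentials

Let $S$ be the summation map $y\mapsto x$. Let $R$ send $x$ to the array with entries $A_{ij}x_j$ for $j\le m$ and zero for $j>m$. In Eq. 7, $D=\operatorname{diag}(\beta_{ij})(I-zRS)$ and $SR=A$. Hence $\det D=\det(I-zA)\prod\beta_{ij}$, which has no zero in $|z|\le1$.

We verify (U). After a transient, $\zeta_t=LZ_t+O(1)$, with a constant independent of $L$ and of the initial state. Fix $\delta>0$. For large $L$, the open event
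$$
\{Z_{0,j}>\delta\ \text{ and }\ v^-_{ij}\text{ changes in frame }0\}
$$
occurs at only finitely many shifts of a trajectory. By the portmanteau theorem, it is null under the long-run laws and under every limit law. The same holds with the signs reversed.

By controllability, no row of $(I-zA)^{-1}B$ vanishes. So $Z_{0,j}$ has a density and is almost surely nonzero. Thus the signal almost surely identifies an inactive neuron, whose potential does not change.

Given $s$ and $v_{-1}$, the classes of $v^+_{ij}-v^-_{ij}$ modulo $\beta_{ij}$ are then in bijection with the active potentials. This proves (U). By Proposition A.3, the active potentials are conditionally uniform on a set of $|K|$ configurations. This set contains every configuration exactly when $c=\pm1$, as in Appendix A.v. This proves Theorem 2(a).

### B.ii Conditions on the thresholds

We apply the test of Section 3.2. Up to the sign of the input columns, the rows of $[\,D\ \ N\,]$ are the linear forms $\beta_{ij}y_{ij}-\alpha_{ij}\zeta_j$ in $(y,u)$.

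If a prime $p$ divides two thresholds in column $j$, the two corresponding forms are both multiples of $\zeta_j$ modulo $p$. The rank drops, which proves necessity.

For sufficiency, first fix a complex $z$. The common kernel of the forms is isomorphic to $\{(x,u):(I-zA)x=Bu\}$. By controllability this space has dimension $n$, so the rank is $d$.

Next, let $p$ divide $\beta_{ij}$, and therefore no other threshold. Modulo $p$, form $(i,j)$ is a nonzero multiple of $\zeta_j$. Consider the other forms as functions of the other coordinates of $y$. Their matrix is diagonal and invertible at $z=0$. So they are independent, and they have a solution in $\mathbb F_p(z)$, regular at $z=0$, for $y_{ij}=0$ and any constant $u$.

It remains to find such a solution with $\zeta_j\ne0$. If $j$ indexes an input, set that input to one. If $j$ indexes a state, let $u$ be the unit vector selecting the distinguished column $k$ of $B$. At $z=0$ we get $x_j=B_{jk}\not\equiv0\pmod p$, so $\zeta_j=zx_j\ne0$. This proves Theorem 2(b).

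### B.iii Statistics of the residual

Up to a transient, $r=(I-zA)^{-1}\epsilon$, where $\epsilon_i=\sum_j\epsilon_{ij}$ and $\epsilon_{ij}=y_{ij}-\alpha_{ij}\zeta_j/\beta_{ij}$. By Eq. 7, this is a continuous function of $v$. It therefore suffices to compute its moments under a limit law.

Condition on $s$. By Poincaré recurrence, every frame $t$ almost surely has a previous frame $t^-$ and a next frame $t^+$ in which $Z_j$ has the same sign. Let $U_t$ be the active potential of entry $(i,j)$, divided by $\beta_{ij}$. Then
$$
\epsilon_{ij,t}=\operatorname{sgn}(\alpha_{ij}Z_{t,j})\,(U_{t^-}-U_t).
$$
By part (a), the $U_t$ are i.i.d. with variance $(Q_j)_{ii}$, and they are independent across entries. Hence $\epsilon_{ij,t}$ has mean zero and variance $2(Q_j)_{ii}$. Its covariance with $\epsilon_{ij,t^+}$ is $-(Q_j)_{ii}$, and it is uncorrelated with all other later errors.

Averaging over $s$ gives
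$$
\mathbf E[\epsilon_0\epsilon_0^{\mathsf T}]=2\sum_jQ_j,\qquad \mathbf E[\epsilon_t\epsilon_0^{\mathsf T}]=-\sum_j\mu(\Delta_j=t)\,Q_j\quad(t\ge1).
$$
Substituting into $r_0=\sum_kA^k\epsilon_{-k}$ yields Eq. 8. ∎

## C Contractive nonlinear systems

### C.i Linearization

Put $e_t=LX_t-y_t$, and let $\rho_0=\sup\|\partial_xf\|<1$. Eq. 9 gives
$$
e_t=(Mv)_t+L\big(f(X_{t-1},s_t)-f(X_{t-1}-e_{t-1}/L,\,s_t)\big).
$$
Thus $\|e_t\|\le\text{const}+\rho_0\|e_{t-1}\|$. After a transient, $e_t$ lies in a fixed ball, independent of $L$ and of the initial state.

We may therefore form limit laws of the triple $(s,v,e)$, with $v_t\in[0,1]^d$. By compactness, every limit law of $(s,v)$, or of $(s,LX\bmod1)$, comes from such a joint law. The fractional parts of $LX$ correspond to $\xi=e\bmod\mathbb Z^d$.

By contraction, $X_t$ and $A_t=\partial_xf(X_{t-1},s_t)$ are continuous functions of $s$. Since $\partial_xf$ is uniformly continuous on compact sets, every joint limit law satisfies
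$$
e_t=A_te_{t-1}+(Mv)_t\qquad\text{almost surely}. \tag{C.1}
$$
It suffices to show that, under such a law and given $s$, the sequence $v$ is i.i.d. uniform if and only if $\xi$ is.

Iterating Eq. C.1 shows that $e_t-v_t$ is a function of $(s,v_{<t})$. If $v$ is i.i.d. uniform given $s$, then $\xi_t$ is uniform given $(s,v_{<t})$, and hence given $(s,\xi_{<t})$. This proves one direction.

### C.ii Feedback preserves whiteness

Suppose now that $\xi$ is i.i.d. uniform given $s$. Fix $k\in\mathbb Z[z]^{1\times d}$ of degree $J$ with $k(0)\ne0$, and a measurable $\varphi$ with $|\varphi|\le1$. We will show that
$$
\mathbf E\big[\varphi(s)\chi((kv)_0)\big]=0. \tag{C.2}
$$
Every nontrivial character of $v\bmod1$ is a shift of such a character. So Eq. C.2 implies that $v\bmod 1$, and hence $v$, is i.i.d. uniform given $s$.

For $w\in\mathbb R^{dT}$, define
$$
\Theta(w)=\frac1T\sum_{t=J+1}^T\varphi(\sigma^ts)\,\chi\big((kw)_t\big).
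$$
By stationarity, it suffices to show that $\Theta(v_1,\dots,v_T)\to0$ in probability. Fix $\varepsilon>0$ and condition on $s$. Let $\|k\|_1$ be the sum of the absolute values of all coefficients of $k$. Choose $\delta>0$ with
$$
2\delta+2\pi\|k\|_1\delta\le\varepsilon,\qquad 2d\delta\le\varepsilon^2/32 .
$$

*Step 1: atypical sequences have small volume.* Let $w$ be uniform on $\mathcal C=[-\delta,1+\delta]^{dT}$. Since $k(0)\ne0$, term $t$ of the sum has conditional mean of modulus at most $2\delta$, given $w_1,\dots,w_{t-1}$. Apply the Azuma–Hoeffding inequality to the real and imaginary parts, with increments bounded by 2. The set
$$
\mathcal B=\{w\in\mathcal C:|\Theta(w)|>\varepsilon+2\delta\}
$$
then has probability at most $4e^{-\varepsilon^2T/16}$. Hence
$$
\operatorname{vol}\mathcal B\le4(1+2\delta)^{dT}e^{-\varepsilon^2T/16}\le4e^{-\varepsilon^2T/32}.
$$

*Step 2: the past has few distinguishable effects.* Let $\Gamma:\mathbb R^{dT}\to\mathbb R^{dT}$ send $(v_1,\dots,v_T)$ to the solution of Eq. C.1 with zero past. This map depends only on $s$. It is block triangular with identity blocks on the diagonal, so it preserves volume. With the actual past,
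$$
(e_1,\dots,e_T)=\Gamma(v+a).
$$
Here $a$ consists of the first $T$ terms of $M^{-1}b$, where $b_t=0$ for $t\le0$ and
$$
b_t=\mathbf 1_{\{t=1\}}A_1e_0+\sum_{j\ge t}M_jv_{t-j}\qquad(t\ge1).
$$
Because $M$ is stable and rational, we can write $M_j=C\Phi^{j-1}C'$ for $j\ge1$, where $\Phi$ has spectral radius less than one. The last sum is then $C\Phi^{t-1}\psi$, with $\psi=\sum_{i\ge0}\Phi^iC'v_{-i}$.

So $a$ is a fixed linear function of the vector $(A_1e_0,\psi)$, which is bounded and has fixed dimension. The rational matrix $M^{-1}$ has no pole in $|z|<1$, so its coefficients grow at most polynomially. The linear function therefore has norm polynomial in $T$. Consequently the possible values of $a$ have a deterministic $\delta$-net $\mathcal N$, in the maximum norm, whose size is polynomial in $T$.

*Step 3: covering.* Suppose that $|\Theta(v)|>2\varepsilon$. Choose $a^*\in\mathcal N$ within $\delta$ of $a$, and put $w=v+a-a^*$. Then $w\in\mathcal C$ and $|\Theta(w)-\Theta(v)|\le2\pi\|k\|_1\delta$, so $w\in\mathcal B$. Therefore
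$$
(\xi_1,\dots,\xi_T)\in\bigcup_{a^*\in\mathcal N}\Gamma(\mathcal B+a^*)\pmod{\mathbb Z^{dT}}.
$$
This set depends only on $s$. Reduction modulo the lattice does not increase volume, so its measure is at most $4|\mathcal N|e^{-\varepsilon^2T/32}$. Since $\xi$ is uniform given $s$, the same quantity bounds the probability that $|\Theta(v)|>2\varepsilon$. It tends to zero, which proves Eq. C.2.

Finally, the long-run law of $(s,LX\bmod1)$ is the image of $\mu$ under a continuous map. If every $(kX)_0$ with $k\neq0$ has a density, the Riemann–Lebesgue argument of Eq. A.1 shows that $LX\bmod1$ is white. This completes the proof of Theorem 3. ∎

### C.iii Proof of Corollary 4

In (a), $X=s$, and the density condition follows from nonresonance.

In (b), let $X$ denote the ideal trajectory of $f_0$, so that the ideal trajectory of $f$ is $\Lambda X$. The map $f$ is a contraction in the rescaled norm. Under $\mu$, the signal is a function $s(\theta)$ of a uniform phase vector $\theta$, and $X_t=\Xi(\theta+t\omega)$ for some function $\Xi$ on the torus.

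The function $\Xi$ is real analytic. Indeed, the map
$$
(X,\theta)\mapsto\big(X_t-f_0(X_{t-1},s_t(\theta))\big)_{t\in\mathbb Z}
$$
is analytic on $\ell^\infty\times\mathbb R^n$, because $f_0$ extends holomorphically to a neighborhood of any compact set. Its derivative in $X$ is the identity minus a contraction, so the analytic implicit function theorem applies.

Fix a nonzero $k\in\mathbb Z[z]^{1\times d}$, and choose a nonzero entry $k^{(j)}$. Since $\Xi_j$ is not constant, it has a nonzero Fourier coefficient at some $\gamma\in\mathbb Z^n\setminus\{0\}$. The Fourier coefficient of $(k\Lambda X)_0$ at $\gamma$ is
$$
\sum_l\Lambda_{ll}\,k^{(l)}(e^{-i\gamma\cdot\omega})\,\widehat\Xi_l(\gamma).
$$
Because $e^{-i\gamma\cdot\omega}$ is transcendental, this is a nonzero linear form in $\Lambda$. It therefore vanishes only on a null set of $\Lambda$.

There are countably many $k$. So for almost every $\Lambda$, each $(k\Lambda X)_0$ is a nonconstant analytic function on the torus. Such a function has nonzero gradient almost everywhere, and hence has a density. Theorem 3 now applies. ∎
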